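# PLOTTING POINTS FOR MULTIPLE DISCRIMINANT RATIOS FROM INDEPENDENT COMPONENTS WITH ARBITRARY TAILS

Claude

*Autonomous unpublished manuscript*

This report carries the limit theorem of Wachter (1976, 1980) for multiple discriminant ratios from normal data to data built linearly from independent components. Each component may have its own distribution. We require no moments, no symmetry and no regularity of the tails, only that no distribution sit almost entirely at one point. The ratio of variables to observations must stay away from 0 and 1. Under these conditions a single monotone recursion gives the empirical measure of the ratios for every design, with an error bound that does not depend on the distributions. Well-conditioned linear dependence among the observations is allowed, so some alternative hypotheses are covered too.

Suppose a quantile-quantile plot of discriminant ratios bends away from the 45° line. The groups may really differ, or some of the variables may have long tails. Wachter (1976) raised this ambiguity and conjectured that his formula would survive under weak moment bounds. He also noted that it gave no plotting points under alternatives.

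Later work supports the conjecture. Yang & Pan (2012) obtain his law for canonical correlations under two moments, and Bai et al. (2015) treat two-sample designs under four. Erdős & Farrell (2013) prove a local law for light tails, and Kunisky (2023) treats random subsets of incoherent frames. For infinite variance, limit laws are known for covariance and correlation matrices with regularly varying tails (Belinschi, Dembo & Guionnet (2009), Heiny & Yao (2022)). They are also known for symmetric matrices whose row sums converge in law (Jung (2018)). These results place a moment or convergence hypothesis on the entries, and Theorem 1 has neither.

\* \* \*

The ratios are the roots $L_1,\dots,L_p$ of $\det(ZJZ^*-xZZ^*)=0$. Here $Z$ is the $p\times n$ data matrix, $Z^*$ is its transpose, and $J$ describes the design. Equivalently, they are the $p$ largest eigenvalues of $PJP$, where $P$ projects on the row space of $Z$. We use this second definition if $ZZ^*$ is singular.

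Our model is $Z=MXC$, where $C$ is $N\times n$ and the entries in row $i$ of $X$ have law $F_i$. To define the plotting points, take $n>4$ and shift each $F_i$ so that its trimmed mean vanishes:

$$\int_{n^{-1/2}}^{1-n^{-1/2}}F_i^{-1}(u)\,du=0.\tag{1}$$

Fix $s\in[0,1]$ and put $Q=I+sJ$ and $V=CQ^{1/2}$. Throughout, $0/0=0$. From a finite measure $\nu$ on $[0,\infty)$ we make a new measure $T\nu$ in three steps.

- Let $\sigma_i(\nu)$ be the sum of $x^2g$ over the points $(x,g)$ of a Poisson process with intensity $F_i\times\nu$.
- Let $D$ be an $N\times N$ diagonal matrix with independent entries. Each entry is the sum of $x^2/\sigma$ over the points $(x,\sigma)$ of a Poisson process with intensity $\sum_iF_i\times\operatorname{law}\sigma_i(\nu)$.
- Put $\Gamma(\nu)=(I+V^*DV)^{-1}$, taking the limit if $D$ has infinite entries. With $G=V\Gamma(\nu)V^*$, let $T\nu=E\sum_j\delta_{G_{jj}}$.

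Start from $\nu_0=\sum_j\delta_{(VV^*)_{jj}}$. We shall see that $T^k\nu_0$ has a weak limit $\nu_\infty$. Define

$$\Psi_n(s)=p^{-1}E\operatorname{tr}\big[(I-Q^{-1})(I-\Gamma(\nu_\infty))\big].$$

Let $R_n$ be a probability measure on $[0,1]$ that minimizes $\sup_{0\le s\le1}|\int\frac{sx}{1+sx}dR_n(x)-\Psi_n(s)|$. One exists by compactness. Neither $\Psi_n$ nor $R_n$ is random.

**Theorem 1:** Suppose

1. $Z=MXC$, where $M$ is invertible, $C$ is fixed, and $X$ is a $p\times N$ matrix of independent real entries.
2. The entries in row $i$ of $X$ have a common law $F_i$, which has no atom of mass greater than $1-(\log n)^2/n$. The laws are otherwise arbitrary and may change with $i$ and $n$.
3. $J$ is a fixed symmetric $n\times n$ matrix with $0\le J\le I$, for instance any projection.
4. For some $\kappa>1$ we have $n/\kappa\le p\le n-n/\kappa$, $N\le\kappa n$, and $I/\kappa\le C^*C\le\kappa I$.
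5. $K_n$ is the empirical measure of $L_1,\dots,L_p$.

Then there is a constant $c$, depending only on $\kappa$, such that with probability at least $1-e^{-\sqrt n}$,

$$\sup_{0\le s\le1}\Big|\int\frac{sx}{1+sx}\,dK_n(x)-\Psi_n(s)\Big|\le c\,n^{-1/200},\tag{2}$$

and the quantile functions satisfy

$$\int_0^1|K_n^{-1}(u)-R_n^{-1}(u)|\,du\le\frac{c}{\log n}.\tag{3}$$

As $n\to\infty$ with $\kappa$ fixed, $K_n$ converges weakly almost surely if and only if $\Psi_n$ converges pointwise on $[0,1]$. The limit is then nonrandom.

What makes the theorem hard is the lack of a scale. If the tails decay like $1/\log t$, each row is dominated by one entry, and many pairs of rows are nearly parallel. The roots then depend on entries far smaller than the largest ones. One cannot normalize the rows and add a small multiple of $I$ to $ZZ^*$. We prove instead a one-sided comparison that holds on all scales at once, and obtain the other side by counting dimensions.

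Several ingredients are borrowed. The recursion is a cavity equation of the kind used by Cizeau & Bouchaud (1994), and by Bordenave, Lelarge & Salez (2011) for the ranks of sparse graphs. Trading rows for single-site terms follows Franz & Leone (2003). Removing correlations by revealing a few coordinates follows Montanari (2008), and the leave-one-out estimate in Lemma 3 follows Devroye & Wagner (1979).

Wachter's setting is the case of normal laws, $C=I$, and a projection $J$. Comparing the two theorems shows that $R_n$ then converges to his law. Other choices of $C$ describe unequal scales or serial dependence among observations. If $B$ is the incidence matrix of groups of bounded size, stacking $I$ on a fixed multiple of $B$ gives a random-effects alternative.

For a one-way layout with $C=I$, the recursion involves only scalars. Put $H_j=D_{jj}/(1+D_{jj})$, and let $\bar H$ be the mean of the $H_j$ in a group of size $k$. Inverting one block gives

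$$G_{jj}=1-H_j+\frac{s(1-H_j)^2}{k(1+s\bar H)},\qquad \Psi_n(s)=\frac1p\sum_{\text{groups}}E\,\frac{s\bar H}{1+s\bar H}.$$

One plots the ordered roots against the quantiles of $R_n$, and (3) controls the mean vertical distance from the 45° line.

\* \* \*

We turn to the proof. Constants in $O(\cdot)$ depend only on $\kappa$. In all estimates we may take $n$ large, since bounded $n$ is covered by enlarging $c$. Rescaling $V$ does not change the laws of the matrices $\Gamma$ in the recursion, and zero rows of $C$ have no effect. We therefore assume that $V$ has no zero row and that $c_0I\le V^*V\le I$, where $c_0=1/(2\kappa^2)$. All our measures then live on $[0,1]$.

An *observation* is a pair $(y,\sigma)$ with $y\in\mathbb R^N$ and $\sigma\ge0$. A finite list of observations defines a matrix $\Gamma$ by

$$z^*\Gamma z=\min_\alpha\Big(\big\|z-\sum_a\alpha_aV^*y_a\big\|^2+\sum_a\alpha_a^2\sigma_a\Big).\tag{4}$$

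This is the covariance of a standard normal vector $\zeta$, given measurements of the $y_a^*V\zeta$ with independent normal errors of variances $\sigma_a$. We always write $G=V\Gamma V^*$, and we call the indices $1,\dots,N$ *sites*.

The matrix $\Gamma(\nu)$ comes from the observations $(xe_j,\sigma)$, one for each point contributing to $D_{jj}$. The rows $X_i$ of $X$ give observations $(X_i,0)$ and a matrix $\Gamma_X$. Since $I-\Gamma_X$ projects on the row space of $ZQ^{1/2}$,

$$\sum_i\frac{sL_i}{1+sL_i}=\operatorname{tr}\big[(I-Q^{-1})(I-\Gamma_X)\big].\tag{5}$$

After a rank-one change in $X$, the old and new row spaces share a subspace of codimension at most one in each. So (5) changes by at most 1. The shift (1) is such a change, and we assume it made.

Put $h_k=\Gamma^{1/2}V^*e_k$ and $h_y=\sum_ky_kh_k$. Then $h_k^*h_l=G_{kl}$ and $\sum_kh_kh_k^*\le I$. One more observation $(y,\sigma)$ subtracts from $\Gamma$ the matrix

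$$\Gamma^{1/2}h_yh_y^*\Gamma^{1/2}/(\|h_y\|^2+\sigma),$$

whose trace is at most 1.

Let $\chi(z)=1-e^{-z}$. A *test* is a function $f(\Gamma)=\sum_j\chi(v_j^*\Gamma v_j)$, or the same sum with $\chi$ replaced by the identity. Given a test, let $U$ have rows $v_j^*\Gamma^{1/2}$, and put $z_j=v_j^*\Gamma v_j$. Let $\phi_j(u)$ be the fall in the $j$th term when $z_j$ falls by $u$, continued along its tangent for $u>z_j$. Then $\phi_j'$ and $\phi_j''$ lie in $[0,1]$.

Write $\Phi(h)=\sum_j\phi_j((Uh)_j^2)$. The observation $(y,\sigma)$ lowers $f$ by the *gain*

$$\Delta(y,\sigma)=\Phi\Big(h_y\big/\sqrt{\|h_y\|^2+\sigma}\Big)\le\|U\|^2\frac{\|h_y\|^2}{\|h_y\|^2+\sigma}.\tag{6}$$

The gain is a power series in $(\|h_y\|^2+\sigma)^{-1}$ with nonnegative coefficients. Hence

$$\Delta(y,\sigma)=\int_0^\infty e^{-t\sigma}\,m_y(dt)\tag{7}$$

for a positive measure $m_y$ of mass at most $\|U\|^2$.

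Write $\hat\nu(\lambda)=\int\chi(\lambda g)\,\nu(dg)$, and write $\nu\preceq\nu'$ if $\hat\nu\le\hat\nu'$ everywhere. With $x$ of law $F_i$,

$$Ee^{-t\sigma_i(\nu)}=\exp\big(-E\hat\nu(tx^2)\big).\tag{8}$$

**Lemma 1:**

1. If $\nu\preceq\nu'$, then $Ef(\Gamma(\nu))\le Ef(\Gamma(\nu'))$ for every test. In particular $T\nu\preceq T\nu'$.
2. For $\eta\ge0$, the iteration $\nu\mapsto T\nu+\eta\delta_1$ started at $\nu_0+\eta\delta_1$ converges to a fixed point $\nu^\eta$. Moreover $\nu_\infty=\nu^0\preceq\nu^\eta$.
3. For large $n$, $(T\nu^\eta)\{0\}\le1$ and
$$n-p-1\le E\operatorname{tr}\Gamma(\nu^\eta)\le n-p+2+O(\eta).$$

**Proof:** Condition on the number of observations and on their sites, indices $i$ and values $x$. Replace their variances one at a time. Part 1 then follows from (7) and (8).

The first step of the iteration is downward because $\Gamma\le I$. By part 1, every step is downward and the iterates are ordered in $\eta$. Their mass is constant and their Laplace transforms converge, so they converge weakly.

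The matrix (4) is continuous in the variances. It is upper semicontinuous as a minimum of continuous functions, and lowering all variances by a factor lowers it by at most that factor. Together with (8), this shows that the limit is a fixed point.

For part 3, define

$$\langle\mu,\nu\rangle=\sum_i\int E\frac{x^2g}{x^2g+\sigma_i(\nu)}\,\mu(dg),$$

where in the $i$th term $x$ has law $F_i$ and is independent of $\sigma_i(\nu)$. The integrand is a mixture of the functions $\chi(\lambda g)$, $0\le\lambda\le\infty$. So the pairing is monotone in $\mu$ for $\preceq$.

Mecke's formula states that $E\sum_{z\in\Pi}k(z,\Pi-\delta_z)=\int Ek(z,\Pi)\,\pi(dz)$ for a Poisson process $\Pi$ of intensity $\pi$ (Last & Penrose (2017)). It gives

$$\int E\frac{x^2g}{x^2g+\sigma_i(\nu)}\,\nu(dg)=\Pr(\sigma_i(\nu)>0).\tag{9}$$

Suppose that $\int g\,d\nu\ge c_1n$, where $c_1=c_0/(2\kappa)$. Assumption 2 then gives $\Pr(\sigma_i(\nu)=0)\le\exp(-c_1\log^2n)$. Thus $D$ is finite outside an event whose probability is smaller than any power of $1/n$.

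When $D$ is finite, every $G_{jj}$ is positive and

$$\operatorname{tr}(I-\Gamma)=\sum_jD_{jj}G_{jj}=\sum_{(xe_j,\sigma)}\frac{x^2G^-_{jj}}{x^2G_{jj}^-+\sigma},$$

where $G^-$ omits the observation in question. The exceptional event contributes $o(1)$ by Cauchy-Schwarz, since the number of observations is Poisson with mean $pN$. Mecke's formula now gives

$$|E\operatorname{tr}(I-\Gamma(\nu))-\langle T\nu,\nu\rangle|\le1,\qquad p-1\le\langle\nu,\nu\rangle\le p.$$

If also $T\nu\preceq\nu$, it follows that $E\operatorname{tr}\Gamma(\nu)\ge n-p-1$. Hence $\int g\,d(T\nu)\ge c_0(n-p-1)\ge c_1n$. By induction, our supposition holds for every iterate and so for $\nu=\nu^\eta$. This proves the bound on the atom and the lower trace bound.

Finally, concavity in $g$ gives $\langle\delta_1,\nu\rangle\int g\,d\nu\le\langle\nu,\nu\rangle$. At the fixed point, therefore,

$$\langle T\nu,\nu\rangle=\langle\nu,\nu\rangle-\eta\langle\delta_1,\nu\rangle\ge p-1-\eta/c_1.$$

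This gives the upper trace bound. ∎

From now on,

$$\varepsilon=n^{-1/200},\qquad\Lambda=\varepsilon^{-2}.$$

The next lemma compares a whole row with its entries observed separately.

**Lemma 2:** Fix $\Gamma$ and a test with $\|U\|^2\le\Lambda$. Suppose that $G_{ll}\le g_l\le1$, that at least $\varepsilon N$ of the $g_l$ equal 1, and that $G\le\theta N\operatorname{diag}(g)$. Let $x\in\mathbb R^N$ have independent entries with a common law $F$ satisfying (1), and put $\sigma^{(k)}=\sum_{l\ne k}x_l^2g_l$. Then

$$E\Delta(x,0)\ge\sum_kE\Delta(x_ke_k,\sigma^{(k)})-O(\varepsilon^6+\varepsilon^{-88}\theta).$$

**Proof:** Let $A=U^*\operatorname{diag}(\phi_j'(0))U$, so that $0\le A\le\Lambda I$. Define

$$[h,h']^2=(h^*h')^2+(h^*Ah')^2+\sum_j(Uh)_j^2(Uh')_j^2.$$

This bracket is a seminorm in each argument. For fixed $h$, its square is a quadratic form in $h'$ of trace at most $3\Lambda^2\|h\|^2$. The bounds on $\phi_j'$ and $\phi_j''$ give

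$$h^*Ah\le\Phi(h)\le h^*Ah+\Lambda^2\|h\|^4,\tag{10}$$

$$|\Phi(h)-\Phi(h')|\le\Lambda\|h-h'\|(\|h\|+\|h'\|),\tag{11}$$

$$|\Phi(h+h')-\Phi(h)-\Phi(h')|\le\big(2+12\Lambda(\|h\|^2+\|h'\|^2)\big)[h,h'].\tag{12}$$

For (12), note that the second derivative of $u\mapsto\phi_j(u^2)$ is within $6u^2$ of $2\phi_j'(0)$, and integrate twice.

Set $b=\varepsilon^{-11}$ and $\delta=\varepsilon^{30}$. Write $x_k=F^{-1}(u_k)$ with independent uniform $u_k$. Let $S$ be the set of $k$ with $u_k\notin[b/N,1-b/N]$, and let $y$ be $x$ with its entries in $S$ replaced by zero. Put

$$a=\max\{|F^{-1}(b/N)|,\,|F^{-1}(1-b/N)|\},$$

$$v=Ey_1^2,\qquad\bar y=Ey_1,\qquad\omega=\varepsilon(Nv+ba^2).$$

By (1), $\bar y$ is an integral of $F^{-1}$ over two strips in $[b/N,1-b/N]$ of total length at most $2n^{-1/2}$. Cauchy-Schwarz gives $\bar y^2\le2n^{-1/2}v$, whence

$$v+N\bar y^2\le3n^{-1/2}\omega/\varepsilon.\tag{13}$$

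We consider four events. If $a=0$, then $y=0$ and $\omega=0$, and the requirements involving $\omega$ hold trivially.

(a) *$|S|\le4b$, and $\sigma^{(k)}\ge\omega/4$ for every $k$.*

The size of $S$ is binomial with mean $2b$. By (1), $F^{-1}(b/N)\le0\le F^{-1}(1-b/N)$, so $|x_k|\ge a$ throughout one of the two tails. Hence $W=\sum_{g_l=1}\min(x_l^2,a^2)$ has mean at least $\omega$ and variance at most $a^2EW$. Since $\sigma^{(k)}\ge W-a^2$, Chebyshev's inequality bounds the probability of failure by $O(1/(\varepsilon b))$.

(b) *$[h_k,h_l]^2\le\delta^2G_{kk}g_l$ for all ordered pairs $k\ne l$ in $S$.*

The hypothesis on $\theta$ gives $\sum_lh_lh_l^*/g_l\le\theta NI$. Thus $\sum_l[h_k,h_l]^2/g_l\le3\Lambda^2\theta NG_{kk}$. Each pair lies in $S$ with probability $(2b/N)^2$. So failure has probability at most $12b^2\Lambda^2\theta/\delta^2$.

(c) *$[h_k,h_y]^2\le\delta^2G_{kk}\omega$ for all $k\in S$.*

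Given $k\in S$, the conditional mean of $h_yh_y^*$ is at most $(v+N\bar y^2)I$. By (13), failure has probability $O(b\Lambda^2n^{-1/2}/(\varepsilon\delta^2))$.

(d) *$|h_y^*A'h_y-\sum_ly_l^2h_l^*A'h_l|\le\delta\omega$ for $A'=I$ and $A'=A$.*

The difference is a quadratic form in $y$ with zero diagonal and norm at most $\Lambda$. Centering $y$ bounds its mean absolute value by $\Lambda(v\sqrt{2N}+v+2N\bar y^2)$. So failure has probability $O(\Lambda n^{-1/2}/(\varepsilon\delta))$.

Put

$$d=\min_k\big(x_k^2G_{kk}+\sigma^{(k)}\big)\ge\sum_lx_l^2G_{ll}.$$

By (6), $\sum_k\Delta(x_ke_k,\sigma^{(k)})$ is always at most $\Lambda$, and it is zero if $d=0$. The failure of (a)-(d) therefore costs $O(\varepsilon^6+\varepsilon^{-88}\theta)$ in expectation.

Assume now that (a)-(d) hold and that $d>0$. Then $\omega\le4d$. Put $w_0=h_y/\sqrt d$, and $w_k=x_kh_k/\sqrt d$ for $k\in S$. Order any pair in $S$ so that $x_l^2g_l\le x_k^2g_k$. Then $x_l^2g_l$ is at most every $\sigma^{(j)}$, and so at most $d$. By (b) and (c), any two of the $w$'s have bracket at most $2\delta$.

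By (d), their squared norms sum to at most $1+4\delta$. Every partial sum of them thus has squared norm at most $1+O(b^2\delta)$. Their total is $w=h_x/\sqrt d$. Since $\Phi$ increases along rays, (11) and repeated use of (12) give

$$\Delta(x,0)\ge\Phi(w)-O(\Lambda b^2\delta)\ge\Phi(w_0)+\sum_{k\in S}\Phi(w_k)-O(\Lambda b^2\delta).$$

For every $k$ we have $\Delta(x_ke_k,\sigma^{(k)})\le\Phi(x_kh_k/\sqrt d)$. This handles $k\in S$. For the other sites, (10) and (d) give

$$\sum_{l\notin S}\Phi(y_lh_l/\sqrt d)\le\Phi(w_0)+4\delta+\Lambda^2a^2/d.$$

Here $a^2/d\le4/(\varepsilon b)$. Since $\Lambda b^2\delta=\Lambda^2/(\varepsilon b)=\varepsilon^6$, the lemma follows. ∎

\* \* \*

We now pass gradually from the recursion to the data. Let $\nu=\nu^\eta$ with $\eta=20\varepsilon N$, and put $\ell=\widehat{T\nu}/N$. Thus

$$\hat\nu(\lambda)=N\big(\ell(\lambda)+20\varepsilon\chi(\lambda)\big).$$

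The function $\ell$ is continuous, increasing, concave and at most $\chi$. By Lemma 1, $\ell(\infty)\ge1-1/N$.

Let $\lambda_1=\varepsilon$. Choose $\lambda_{r+1}$ with $\ell(\lambda_{r+1})=\ell(\lambda_r)+\varepsilon^2$, stopping once $\ell(\lambda_r)\ge1-2\varepsilon^2$. This gives $O(\varepsilon^{-2})$ scales, however far apart they are.

For $0\le\tau\le1$, define $\Gamma_\tau$ by four independent lists of observations.

1. The rows $(X_i,0)$, each included independently with probability $\tau$.
2. The observations defining $\Gamma(\nu)$, each included independently with probability $1-\tau$.
3. For each $r$, a family of $q=\lceil\varepsilon^3N\rceil$ *probes* $(e_j,\Lambda/\lambda_r)$ at independent uniform sites.
4. A total of $n_0=\lceil\varepsilon^{-188}\rceil$ *pins* $(e_j,0)$ at independent uniform sites.

Let $f_r$ be the test $\sum\chi(\lambda_rG_{jj})$, summed over the probes of family $r$. Its vectors are $v_j=\sqrt{\lambda_r}\,V^*e_j$. Whenever these probes are present, $\Gamma\le(I+\Lambda^{-1}\sum v_jv_j^*)^{-1}$, and so $\|U\|^2\le\Lambda$. The same holds for any subfamily. No further observation can therefore lower such a test by more than $\Lambda$.

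Let $G'$ be the matrix $G$ computed without the pins. Put $g_l=1$ for $l\le\lceil\varepsilon N\rceil$, and $g_l=G'_{ll}$ otherwise.

**Lemma 3:** Fix $\tau$, and suppose that

$$Ef_r(\Gamma_\tau)\le q\big(\ell(\lambda_r)+\varepsilon^2\big)\quad\text{for every }r.\tag{14}$$

Then $G\le\theta N\operatorname{diag}(g)$ for a random $\theta$ with $E\theta^2\le\varepsilon^{188}$. Outside an event of probability $O(\varepsilon^{-16}/n)$,

$$(1+\varepsilon)\sum_l\chi(\lambda g_l)\le\hat\nu(\lambda)\quad\text{for all }\lambda>0.\tag{15}$$

**Proof:** Add the pins one at a time, and consider the matrix $\tilde G_{kl}=G_{kl}/(G'_{kk}G'_{ll})^{1/2}$. Its diagonal entries are at most 1. A pin at $k$ lowers its trace by $\sum_l\tilde G_{kl}^2/\tilde G_{kk}$, which averages at least $\|\tilde G\|^2/N$. The trace starts at no more than $N$, and the norm never increases. After $n_0$ pins we therefore have $E\|\tilde G\|^2\le N^2/n_0$. This proves the first claim.

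For the second claim, omit the pins. This raises $f_r$ by at most $n_0\Lambda\le q\varepsilon^2$. Fix $r$, and put

$$\psi(z)=\chi\Big(\frac z{1+z/\Lambda}\Big),\qquad Y=\frac1N\sum_j\psi(\lambda_rG'_{jj}).$$

Since $e^{-1/u}$ has derivative less than 1, we have $0\le\chi-\psi\le\varepsilon^2$.

Let probe $a$ of this family lie at $j_a$, and let superscripts mark omitted probes. Its term in $f_r$ is exactly $\psi(\lambda_rG'^{(a)}_{j_aj_a})$. Given the other observations, this term has mean $Y^{(a)}$. Let $\xi_a$ be the term minus this mean.

Omitting another probe $b$ raises the remaining $q-1$ terms by at most $\Lambda$ in total. By symmetry,

$$E\big(Y^{(a,b)}-Y^{(a)}\big)\le\frac{\Lambda}{q-1},\qquad E|\xi_a-\xi_a^{(b)}|\le\frac{2\Lambda}{q-1}.$$

The same argument with $q+1$ probes gives $E(Y^{(a)}-Y)\le\Lambda/q$.

Given everything but probes $a$ and $b$, the variables $\xi_a^{(b)}$ and $\xi_b^{(a)}$ are independent with mean zero. Hence $E\xi_a\xi_b=O(\Lambda/q)$, and

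$$E(f_r/q-Y)^2=O(\Lambda/q).$$

The observations of list 2 at a given site combine into one observation. So $f_r$ depends on $O(n)$ independent items, and replacing any one changes it by $O(\Lambda)$. The Efron-Stein inequality gives $\operatorname{Var}f_r=O(n\Lambda^2)$. Thus $E(Y-Ef_r/q)^2=O(\varepsilon^{-10}/n)$.

By Chebyshev's inequality and (14), outside an event of probability $O(\varepsilon^{-16}/n)$,

$$\frac1N\sum_j\chi(\lambda_rG'_{jj})\le\ell(\lambda_r)+4\varepsilon^2\quad\text{for every }r.$$

For $\lambda\ge\varepsilon$, monotonicity bounds the corresponding average by $\ell(\lambda)+5\varepsilon^2$. For $\lambda<\varepsilon$, use

$$\chi(\lambda g)\le(1+\varepsilon)(\lambda/\varepsilon)\chi(\varepsilon g),\qquad(\lambda/\varepsilon)\ell(\varepsilon)\le\ell(\lambda).$$

In both cases the average is at most $\ell(\lambda)+10\varepsilon\chi(\lambda)$. Passing from $G'_{ll}$ to $g_l$ adds at most $2\varepsilon\chi(\lambda)$, and (15) follows. ∎

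**Lemma 4:** For every fixed matrix $H$ with $0\le H\le I$,

$$E\operatorname{tr}H\Gamma_1\le E\operatorname{tr}H\Gamma(\nu)+O(n\varepsilon^6).$$

**Proof:** Let $f$ be $\operatorname{tr}H\Gamma$ or one of the $f_r$. Fix $\tau<1$ for which (14) holds. Holding the observations fixed and averaging over fresh variables, put

$$\gamma_i=E\Delta(X_i,0),\qquad\rho_i=\sum_kE\Delta(xe_k,\sigma_i(\nu)),$$

where $x$ has law $F_i$. Let $u_i=1\{\text{row }i\text{ is absent}\}/(1-\tau)-1$. Differentiating the Bernoulli and Poisson probabilities gives

$$\frac d{d\tau}Ef(\Gamma_\tau)=-E\sum_iu_i\rho_i+E\sum_i(1+u_i)(\rho_i-\gamma_i).\tag{16}$$

We begin with the first term. For $0<d\le\infty$ and $\alpha=d/(1+dG_{kk})$,

$$(1+1/d)\,\Delta(e_k,1/d)=\frac{1+d}{1+dG_{kk}}\cdot\frac{\Phi(\sqrt\alpha\,h_k)}\alpha.$$

Both factors are nondecreasing in $d$, because $G_{kk}\le1$ and the $\phi_j$ are convex. The left side is at most $\Lambda$ at $d=\infty$. Averaging over $k$ gives a nondecreasing function $\varphi$ with values in $[0,\Lambda]$, the same for every $i$, such that

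$$\rho_i=\int\varphi\,d\pi_i,\qquad\pi_i(\mathcal I)=N\,E\Big[\frac{x^2}{x^2+\sigma_i(\nu)};\ \frac{x^2}{\sigma_i(\nu)}\in\mathcal I\Big].$$

The measures $\pi_i$ are not random. Since $\nu\{1\}\ge\varepsilon N$, (9) bounds their masses by $1/\varepsilon$. In particular $\rho_i\le\Lambda/\varepsilon$. Moreover,

$$\Big|\sum_iu_i\rho_i\Big|\le\Lambda\sup_{\mathcal I}\Big|\sum_iu_i\pi_i(\mathcal I)\Big|,$$

where $\mathcal I$ ranges over the intervals $(d,\infty]$ and $[d,\infty]$.

Select $O(p^{1/4})$ of these intervals so that each of the rest lies between two selected ones whose masses under $\sum_i\pi_i$ differ by at most $p^{3/4}/\varepsilon$. Since $u_i\ge-1$, the supremum exceeds the maximum over the selected intervals by at most $p^{3/4}/\varepsilon$. The $u_i$ are independent, with mean zero and variance at most $1/(1-\tau)$. Hence the first term of (16) is

$$O\big(\Lambda p^{3/4}\varepsilon^{-1}(1-\tau)^{-1/2}\big).$$

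For the second term, suppose that (15) holds. Take $\sigma^{(k)}$ as in Lemma 2 with $F=F_i$. If $E\chi(tx^2)\le\varepsilon$, then (8) and (15) give

$$Ee^{-t\sigma^{(k)}}=\prod_{l\ne k}\big(1-E\chi(tx^2g_l)\big)\ge\exp\Big(-(1+\varepsilon)\sum_lE\chi(tx^2g_l)\Big)\ge Ee^{-t\sigma_i(\nu)}.$$

For all other $t$, (8) gives $Ee^{-t\sigma_i(\nu)}\le e^{-\varepsilon^2N}$. Since $\sigma^{(k)}$ is independent of $x_k$, (7) yields

$$\sum_kE\Delta(x_ke_k,\sigma^{(k)})\ge\rho_i-N\Lambda e^{-\varepsilon^2N}.$$

Lemma 2 now bounds $\rho_i-\gamma_i$ above by $O(\varepsilon^6+\varepsilon^{-88}\theta)$. When (15) fails, we use $\rho_i-\gamma_i\le\Lambda/\varepsilon$.

The weights $1+u_i$ are nonnegative, and their sum has root mean square at most $2p(1-\tau)^{-1/2}$. By Cauchy-Schwarz and Lemma 3, we conclude that whenever (14) holds,

$$\frac d{d\tau}Ef(\Gamma_\tau)\le O\big(n\varepsilon^6(1-\tau)^{-1/2}\big).\tag{17}$$

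At $\tau=0$ we have $\Gamma_0\le\Gamma(\nu)$, and the probe sites are independent of $\Gamma(\nu)$. So $Ef_r(\Gamma_0)\le q\ell(\lambda_r)$. Up to the first time that equality occurs in (14), each $Ef_r$ rises by at most $O(n\varepsilon^6)$. This is smaller than $q\varepsilon^2\ge n\varepsilon^5$, so equality never occurs. Thus (17) holds for all $\tau<1$. Integrating it for $f=\operatorname{tr}H\Gamma$ proves the lemma. ∎

**Proof of Theorem 1:** There are $O(\varepsilon n)$ probes and pins. Removing them turns $\Gamma_1$ into $\Gamma_X$ and raises the trace by $O(\varepsilon n)$. By Lemmas 4 and 1, both $\Gamma=\Gamma_X$ and $\Gamma=\Gamma(\nu_\infty)$ satisfy

$$E\operatorname{tr}H\Gamma\le E\operatorname{tr}H\Gamma(\nu)+O(\varepsilon n)\qquad(0\le H\le I).$$

Both have expected trace at least $n-p-1$, while $E\operatorname{tr}\Gamma(\nu)\le n-p+O(\varepsilon n)$. Applying the inequality to $I-H$ therefore gives the matching lower bound. Hence

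$$E\operatorname{tr}H\Gamma_X=E\operatorname{tr}H\Gamma(\nu_\infty)+O(\varepsilon n).$$

Take $H=I-Q^{-1}$. By (5), the mean of the integral in (2) is $\Psi_n(s)+O(\varepsilon)$, uniformly in $s$.

Replacing one row changes that integral by at most $1/p$. By the bounded differences inequality, it is within $\varepsilon$ of its mean with probability at least $1-2e^{-2p\varepsilon^2}$. The integral and its mean are 1-Lipschitz in $s$, so a grid of mesh $\varepsilon$ gives (2).

Suppose that (2) holds. By definition, $R_n$ fits $\Psi_n$ at least as well as $K_n$ does. The analytic function $\int(1+sx)^{-1}d(K_n-R_n)$ is therefore $O(\varepsilon)$ on $[0,1/2]$, and it is bounded by 4 on $|s|\le1/2$. Apply the maximum principle to the logarithm of its modulus on the slit disc. This bounds the function by $O(\varepsilon^\gamma)$ on $|s|\le1/4$, for an absolute $\gamma>0$. So the $k$th moments of $K_n$ and $R_n$ differ by $O(4^k\varepsilon^\gamma)$.

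By Jackson's theorem, a 1-Lipschitz function on $[0,1]$ vanishing at 0 is within $O(1/k)$ of a polynomial of degree $k$. That polynomial is bounded on $[0,1]$, so its coefficients are $e^{O(k)}$. Taking $k$ to be a small multiple of $\log n$ bounds the Wasserstein distance between $K_n$ and $R_n$ by $O(1/\log n)$. This distance is the left side of (3).

Finally, the transform in (2) determines a probability measure on $[0,1]$. The last assertion follows from (2), the Borel-Cantelli lemma and compactness. ∎

\* \* \*

The theorem has definite limits. It needs independent components, and the plotting points depend on their laws. It does not cover arbitrary fixed group means, and it says nothing about the single largest root. The exponent $1/200$ is not claimed to be sharp, and much better rates are known for light tails. We have not bounded the number of iterations that the recursion needs, and we report no simulations. The bounds show that the approximation is uniform over distributions, but they do not establish its accuracy at small sample sizes.

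## REFERENCES

Z. BAI, J. HU, G. PAN & W. ZHOU (2015). "Convergence of the Empirical Spectral Distribution Function of Beta Matrices," Bernoulli, 21, 1538-1574.

S. BELINSCHI, A. DEMBO & A. GUIONNET (2009). "Spectral Measure of Heavy Tailed Band and Covariance Random Matrices," Comm. Math. Phys., 289, 1023-1055.

C. BORDENAVE, M. LELARGE & J. SALEZ (2011). "The Rank of Diluted Random Graphs," Ann. Probab., 39, 1097-1121.

P. CIZEAU & J.-P. BOUCHAUD (1994). "Theory of Lévy Matrices," Phys. Rev. E, 50, 1810-1822.

L. DEVROYE & T. WAGNER (1979). "Distribution-Free Inequalities for the Deleted and Holdout Error Estimates," IEEE Trans. Inform. Theory, 25, 202-207.

L. ERDŐS & B. FARRELL (2013). "Local Eigenvalue Density for General MANOVA Matrices," J. Stat. Phys., 152, 1003-1032.

S. FRANZ & M. LEONE (2003). "Replica Bounds for Optimization Problems and Diluted Spin Systems," J. Stat. Phys., 111, 535-564.

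J. HEINY & J. YAO (2022). "Limiting Distributions for Eigenvalues of Sample Correlation Matrices from Heavy-Tailed Populations," Ann. Statist., 50, 3249-3280.

P. JUNG (2018). "Lévy-Khintchine Random Matrices and the Poisson Weighted Infinite Skeleton Tree," Trans. Amer. Math. Soc., 370, 641-668.

D. KUNISKY (2023). "Generic MANOVA Limit Theorems for Products of Projections," arXiv:2301.09543.

G. LAST & M. PENROSE (2017). Lectures on the Poisson Process, Cambridge University Press.

A. MONTANARI (2008). "Estimating Random Variables from Random Sparse Observations," European Trans. Telecommunications, 19, 385-403.

K.W. WACHTER (1976). "Probability Plotting of Multiple Discriminant Ratios," Proceedings of the Social Statistics Section, American Statistical Association.

K.W. WACHTER (1980). "The Limiting Empirical Measure of Multiple Discriminant Ratios," Ann. Statist., 8, 937-957.

Y. YANG & G. PAN (2012). "The Convergence of the Empirical Distribution of Canonical Correlation Coefficients," Electron. J. Probab., 17, no. 64.
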